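# Sharp Thresholds for Robust Sequence Networked Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RoseNets problem of Shi et al. (2023), we select a sequence of $k$ vertices of a directed acyclic graph, an adversary removes $\tau$ of them, and a monotone submodular function scores the surviving edges. Shi et al. state an approximation ratio that decays quadratically with the degrees. We show that this guarantee fails, and we determine what can replace it. Let $d$ be the maximum degree and $\Delta=\min\{d_{\rm in},d_{\rm out}\}$. Our main algorithm is deterministic and has ratio at least $\frac1{\Delta+2}\big(1-\frac{(d+1)\tau+\Delta}{k}\big)$. The threshold $k=(d+1)\tau$ is sharp. For fixed $d$ and fixed $k/\tau\in(2,d+1)$, the best polynomial-time ratio is $\tau^{-1/2}$, up to a factor $O(\sqrt{\log\tau})$. For fixed $k/\tau\in(1,2)$, achieving any positive ratio is NP-hard. For constant $\tau$, we obtain ratio $\Omega(1/\Delta)$ for every budget, even on graphs with cycles.

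## 1 Introduction

Submodular functions describe utilities with diminishing returns. In tasks such as recommendation, the utility also depends on the order of the chosen items. Tschiatschek, Singla and Krause (2017) model this with a directed graph. An edge is collected when its tail is chosen before its head, and a submodular function is evaluated on the collected edges.

Chosen items may later become unavailable. Shi et al. (2023) therefore introduced robust sequence networked submodular maximization (RoseNets), in which a sequence of length $k$ is judged after the worst removal of $\tau$ items. For all $1\le\tau\le k$, their main theorem states a ratio of at least

$$\frac{1-e^{-(1-1/k)}}{(2d_{\rm in}+1)(d_{\rm in}+d_{\rm out}+1)}.\tag{1}$$

An example suggests that $k/\tau$ must also matter. Take slightly more than $\tau$ disjoint stars, each with $d$ leaves. A budget of about $2\tau$ buys one edge per star, so that something survives. A budget of about $(d+1)\tau$ buys everything. In between, we must give up some leaves without knowing which surviving edges will be redundant. We prove that these two budgets are the thresholds for acyclic networks in general. Our contributions are as follows.

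1. **A stronger ratio.** We give a deterministic algorithm whose ratio tends to $1/(\Delta+2)$ when $k\gg(d+1)(\tau+1)$. Already for $k\ge2(d+1)(\tau+1)$, it improves (1) by a factor $\Omega(d_{\rm in}+d_{\rm out})$.

2. **Sharp thresholds.** For fixed $d\ge4$, $k=\lfloor c\tau\rfloor$ and $\tau\to\infty$, we establish three regimes.

| Range | Achievable ratio | Limit for polynomial time |
|---|---|---|
| $c>d+1$ | $\frac{1-(d+1)/c-o(1)}{\Delta+2}$, a constant | |
| $2<c<d+1$ | $\Omega(1/\sqrt{\tau\log\tau})$, randomized | $O(\sqrt{\log\tau/\tau})$ |
| $1<c<2$ | | no positive ratio unless P = NP |

3. **Large degrees and cycles.** For all $k\ge2\tau+2$ we obtain a ratio that does not depend on $d$. On graphs with cycles, ratio $\Omega(1/\Delta)$ is achievable for every constant $\tau$, while no ratio depending only on the degrees is achievable for unbounded $\tau$.

## 2 Related Works

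Without removals, OMegA has ratio $1-e^{-1/(2\Delta)}$ on acyclic graphs (Tschiatschek, Singla and Krause 2017). Sequence-Greedy has ratio $(1-e^{-(1-1/k)})/(2\Delta+1)$ on general graphs (Mitrovic et al. 2018). In these two bounds, loops count toward the degrees.

Robustness to removals was studied for set functions by Orlin, Schulz and Udwani (2018), Bogunovic et al. (2017) and Tzoumas et al. (2017), and for sequence functions by Sallam et al. (2020). Those works require diminishing returns on the items, which networked objectives lack. The only earlier guarantees for RoseNets that we know of are those of Shi et al.

Several of our tools are classical:

- The strength defined below is the first critical value of a lexicographically optimal base (Fujishige 1980). Lemma 2 uses a standard convolution of submodular functions (see Lovász 1983).
- Lemma 3 is a form of the crown and expansion decompositions used in kernelization (Nemhauser and Trotter 1975; Chor, Fellows and Juedes 2004; Thomassé 2010).
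- Growing alternating paths from independent edges is familiar from rainbow matchings (for example, Kotlar and Ziv 2015).
- Our query lower bound adapts the hidden-set functions of Goemans et al. (2009) and Svitkina and Fleischer (2011).

## 3 System Model and Problem Definition

Let $G=(V,E)$ be a directed graph, possibly with loops. Let $h:2^E\to\mathbb R_{\ge0}$ be monotone and submodular, and given by a value oracle. We assume $h(\emptyset)=0$, since adding a nonnegative constant preserves approximation guarantees. A sequence $\sigma$ of distinct vertices induces the set $E(\sigma)$, consisting of its loops and of the edges $(u,v)$ with $u$ before $v$ in $\sigma$. Put $f(\sigma)=h(E(\sigma))$.

**Definition 1 (RoseNets).** Given integers $0\le\tau<k$, find a sequence $\sigma$ of length at most $k$ that maximizes
$$g(\sigma)=\min_{|Z|\le\tau}f(\sigma-Z).$$

We denote the maximum by $\mathrm{OPT}$, and assume $\mathrm{OPT}>0$ when analyzing algorithms. The maximum in-degree, out-degree and total degree, all without loops, are $d_{\rm in}$, $d_{\rm out}$ and $d$. Put $\Delta=\min\{d_{\rm in},d_{\rm out}\}$.

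Except in Theorems 4(b) and 6, $G$ is acyclic apart from loops. A topological order of a vertex set $S$ then induces the whole set $E[S]$ of edges inside $S$. We may therefore work with sets and write $f(S)=h(E[S])$. Both $f$ and $g$ are monotone in $S$.

If $d_{\rm in}\le d_{\rm out}$, let $D(v)$ consist of $v$ and its in-neighbors. Otherwise use its out-neighbors. Then $|D(v)|\le\Delta+1$, and each edge lies inside $D(v)$ for one of its endpoints $v$.

## 4 Robust Algorithms and Theoretical Results

The algorithm of Shi et al. selects $\tau$ vertices greedily and then, independently, $k-\tau$ more. Its output can be arbitrarily poor. Take $k=4$, $\tau=1$ and an additive $h$ on four edges:

- a loop at $x$, of weight $\delta<1$;
- edges $(a,b)$ and $(a,c)$, of weight $2$ each;
- an edge $(u,v)$, of weight $1$.

Their algorithm returns $\langle x,a,b,c\rangle$, which is worth $\delta$ after $a$ is removed. However, $g(\langle a,b,u,v\rangle)=1$. Letting $\delta\to0$ contradicts their Theorems 1 and 2. The step that fails is the first chain of inequalities in their Equation (5). Our Theorems 4 and 5 show that no efficient algorithm attains (1) over the whole stated range.

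### 4.1 StarGreedy Algorithm

We measure how evenly the value is spread over a solution. For a finite family $(B_p)_{p\in P}$ of edge sets, write $B(X)=\bigcup_{p\in X}B_p$. The *strength* of the family is
$$\min_{\emptyset\ne X\subseteq P}\frac{h(B(X))}{|X|},$$
or $\infty$ if $P=\emptyset$. The numerator is submodular in $X$. Hence the strength and a minimizer can be found in polynomial time by the discrete Newton method, using $O(|P|)$ submodular minimizations (Schrijver 2000).

We use two kinds of families.

- For $X\subseteq S\subseteq V$, let $B_S(X)$ be the set of edges of $E[S]$ that meet $X$. Let $\rho(S)$ be the strength of $(B_S(\{v\}))_{v\in S}$.
- For $F\subseteq E$, let $\kappa(F)$ be the strength of $(\{e\})_{e\in F}$. Any $j$ edges of $F$ have value at least $j\kappa(F)$, and deleting edges cannot decrease $\kappa$.

Algorithm 1 repeatedly adds part of a star $D(v)$, keeping $\rho$ as large as possible. It finds its candidates by peeling off vertices that limit the strength.

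**Algorithm 1: StarGreedy**

```
S ← ∅
while |S| < k − Δ and S ≠ V:
    Candidates ← ∅
    for each v ∈ V:
        T ← D(v) \ S
        while T ≠ ∅:
            add S ∪ T to Candidates
            X ← a nonempty subset of S ∪ T attaining ρ(S ∪ T)
            if X ∩ T = ∅: break
            T ← T \ X
    S ← a candidate of largest ρ
return S in topological order
```

Each round examines at most $(\Delta+1)|V|$ candidates and adds between $1$ and $\Delta+1$ vertices. So the output is feasible and the running time is polynomial.

### 4.2 Theoretical Results

**Theorem 1.** *If $k>(d+1)\tau+\Delta$, Algorithm 1 has approximation ratio*
$$\frac{k-\Delta-(d+1)\tau}{k-\Delta+(\Delta+1)(k-\tau)}\ \ge\ \frac1{\Delta+2}\left(1-\frac{(d+1)\tau+\Delta}{k}\right).$$

For $k\ge2(d+1)(\tau+1)$, this is at least $1/(2\Delta+4)$. When $\Delta\ge2$, its limit $1/(\Delta+2)$ exceeds the guarantees of OMegA and Sequence-Greedy, which allow no removals. The next two theorems cover smaller budgets.

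**Theorem 2.** *If $k\ge2\tau+2$, a deterministic polynomial-time algorithm has ratio $1/\big(1+2(\Delta+4)(\tau+2)\big)$.*

**Theorem 3.** *Fix $d$ and $\varepsilon>0$. If $\tau\ge2$ and $k\ge(2+\varepsilon)\tau$, a randomized polynomial-time algorithm returns a feasible $S$ with $\mathbb E[g(S)]\ge\Omega_{d,\varepsilon}(1/\sqrt{\tau\log\tau})\cdot\mathrm{OPT}$.*

In all our randomized results, the adversary sees the output before choosing the removals. The following lower bounds show that the two thresholds and the exponent $1/2$ are optimal.

**Theorem 4.** *Fix $\varepsilon,a>0$, and let $k\ge(2+\varepsilon)\tau$. Every randomized algorithm making at most $\tau^a$ value queries has expected ratio $O(\sqrt{\log\tau/\tau})$ on some instance with $O(\tau)$ vertices, in each of the following settings:*

*(a) $G$ is acyclic with $\Delta=1$ and fixed maximum degree $d\ge2$, and $k\le(d+1-\varepsilon)\tau$;*

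*(b) $G$ may have cycles, and $d_{\rm in}=d_{\rm out}=1$.*

**Theorem 5.** *Fix a rational $c\in(1,2)$. Unless P = NP, no polynomial-time algorithm finds a solution with $g(S)>0$ whenever one exists, even if $k=\lfloor c\tau\rfloor$, $d\le4$ and $h(X)=|X|$.*

Theorem 4(b) shows that Theorem 1 needs acyclicity. For constant $\tau$, however, cycles cost only a constant factor.

**Theorem 6.** *Fix $\tau$. For every directed graph and every $k$, a randomized polynomial-time algorithm has expected ratio $\Omega_\tau(1/(\Delta+1))$.*

The proof of Theorem 1 uses two lemmas. They and the other theorems are proved in the appendices.

**Lemma 1.** *For each $Z\subseteq V$ with $|Z|\le\tau$, there is $O\subseteq V\setminus Z$ with $|O|\le k-\tau$ and $f(O)\ge\mathrm{OPT}$. Moreover, $|E[O]|\le(\Delta+1)(k-\tau)$.*

**Lemma 2.** *(i) Let $(B_p)_{p\in P}$ have strength at least $\theta>0$. For $Y\subseteq E$, define*
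$$\phi(Y)=\min_{X\subseteq P}\{h(Y\cup B(X))-\theta|X|\}.$$
*Then $\phi$ is monotone and subadditive, $\phi(\emptyset)=0$, and $h(Y)\le\phi(Y)+\theta|P|$.*

*(ii) If $\kappa(F)\ge\theta>0$ and $\kappa(F\cup\{e\})<\theta$ for all $e\in Y$, then $h(Y)\le\theta(|F|+|Y|)$.*

### 4.3 Proof of Theorem 1

Put
$$m=k-\Delta-(d+1)\tau,\qquad \theta=\frac{\mathrm{OPT}}{k-\Delta+(\Delta+1)(k-\tau)}.$$
Fix $Z$ with $|Z|\le\tau$. The iterates of the algorithm are nested, so it suffices to find one iterate $S$ with $f(S\setminus Z)\ge m\theta$.

For an iterate $S$, let $X_0$ consist of the vertices of $S$ that are neither in $Z$ nor adjacent to $Z$. Then
$$|S\setminus X_0|\le(d+1)\tau,\qquad B_S(X_0)\subseteq E[S\setminus Z].\tag{2}$$

**Case 1: every iterate has $\rho\ge\theta$.** Let $S$ be the output. If $S=V$, Lemma 1 gives $f(S\setminus Z)\ge\mathrm{OPT}\ge m\theta$. Otherwise $|S|\ge k-\Delta$, and (2) gives $f(S\setminus Z)\ge\theta|X_0|\ge m\theta$.

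**Case 2: some iterate has $\rho<\theta$.** Let $S$ be the iterate just before the first such one. Then $\rho(S)\ge\theta$, while every candidate built from $S$ has strength below $\theta$. Let $\phi$ be the function of Lemma 2 for the family $(B_S(\{v\}))_{v\in S}$. We claim that
$$\phi\big(E[D(v)]\setminus E[S]\big)\le(\Delta+1)\theta\qquad\text{for all }v\in V.\tag{3}$$

Consider a peeling step for $v$, with sets $T$ and $X$. We have $h(B_{S\cup T}(X))<\theta|X|$. If $X\subseteq S$, this would contradict $\rho(S)\ge\theta$, because $B_S(X)\subseteq B_{S\cup T}(X)$. Hence $X\cap T\ne\emptyset$ at every step, and the peeled sets $X\cap T$ partition $D(v)\setminus S$.

Put $Y=B_{S\cup T}(X\cap T)$. Since $Y\cup B_S(X\cap S)\subseteq B_{S\cup T}(X)$,
$$\phi(Y)\le h(B_{S\cup T}(X))-\theta|X\cap S|\le\theta|X\cap T|.$$
Each edge of $E[D(v)]\setminus E[S]$ belongs to the set $Y$ of the first step that peels one of its endpoints. Summing over the steps proves (3).

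Now take $O$ from Lemma 1. Since $O$ avoids $Z$,
$$E[O]\subseteq E[S\setminus Z]\ \cup\ \bigcup_{v\in O}\big(E[D(v)]\setminus E[S]\big).$$
By (2), $\phi(E[S\setminus Z])\le f(S\setminus Z)-\theta|X_0|$. Lemma 2(i) and (3) now give
$$\begin{aligned}
\mathrm{OPT}&\le\theta|S|+\phi(E[O])\\
&\le f(S\setminus Z)+\theta|S\setminus X_0|+\theta(\Delta+1)(k-\tau)\\
&\le f(S\setminus Z)+\theta(d+1)\tau+\theta(\Delta+1)(k-\tau).
\end{aligned}$$
By the definition of $\theta$, this says $f(S\setminus Z)\ge m\theta$. The second inequality in the theorem holds because the denominator is at most $(\Delta+2)k$. ∎

## 5 Conclusion

On acyclic networks of bounded degree $d\ge4$, the approximability of RoseNets changes at $k/\tau=2$ and at $k/\tau=d+1$. The best ratio is zero below the first threshold (unless P = NP), $\tau^{-1/2+o(1)}$ between them, and constant above the second.

We leave open the factor $\log\tau$ between Theorems 3 and 4, and the exact behavior at the thresholds. We also do not prove that the constant in Theorem 1 is optimal. Our results are theoretical, and we have not evaluated the algorithms experimentally.

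## Appendices: Omitted Proofs

We use two Chernoff bounds for a sum $\xi$ of independent indicators: $\Pr[\xi\le\mathbb E\xi/2]\le\exp(-\mathbb E\xi/8)$, and $\Pr[\xi\ge t]\le2^{-t}$ for $t\ge6\mathbb E\xi$.

### A. Proof of Lemma 1

This is the usual comparison with the robust optimum; compare Lemma 3 of Shi et al. From an optimal set $S^*$, delete $S^*\cap Z$, and then delete further vertices until $\min\{\tau,|S^*|\}$ are gone. The remainder $O$ avoids $Z$, has at most $k-\tau$ vertices, and has value at least $g(S^*)$. Counting edges by their heads or by their tails, including loops, gives $|E[O]|\le(\Delta+1)|O|$. ∎

### B. Proof of Lemma 2

(i) The monotonicity of $\phi$ and the bound $h(Y)\le\phi(Y)+\theta|P|$ follow from the monotonicity of $h$. The strength assumption gives $\phi(\emptyset)=0$. Let $X_1,X_2$ attain $\phi(Y_1),\phi(Y_2)$. By submodularity and monotonicity,
$$h(Y_1\cup B(X_1))+h(Y_2\cup B(X_2))\ge h\big(Y_1\cup Y_2\cup B(X_1\cup X_2)\big)+h(B(X_1\cap X_2)).$$
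The last term is at least $\theta|X_1\cap X_2|$. Subtracting $\theta(|X_1|+|X_2|)$ proves subadditivity.

(ii) Apply (i) to the singletons of $F$. For $e\in Y$, some $X\subseteq F\cup\{e\}$ has $h(X)<\theta|X|$, and this $X$ must contain $e$. Hence $\phi(\{e\})\le h(X)-\theta(|X|-1)<\theta$. So $\phi(Y)\le\theta|Y|$, and (i) gives the claim. ∎

### C. Proof of Theorem 2

We ignore edge directions. For $F\subseteq E$, let $N_F(I)$ be the set of vertices joined to a vertex of $I$ by an edge of $F$. A loop makes a vertex its own neighbor.

For an integer $q\ge1$, a *$q$-assignment* of $F$ is a map $p:S\to V$, where $S\subseteq V$, such that $p(v)\in N_F(\{v\})$ and each vertex has at most $q$ preimages. It is *maximum* if $|S|$ is as large as possible. A $q$-assignment is a bipartite matching between $V$ and $q$ copies of $V$. Augmenting paths therefore turn any $q$-assignment into a maximum one without removing a vertex from its domain.

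**Lemma 3.** *Let $p:S\to V$ be a maximum $q$-assignment of $F$. Let $I$ be the smallest set that contains $V\setminus S$ and satisfies $p^{-1}(N_F(I))\subseteq I$. Put $H=N_F(I)$ and $K=V\setminus(I\cup H)$.*

*(i) Each $u\in H$ has exactly $q$ preimages, and $|I|=|V\setminus S|+q|H|$.*

*(ii) $H\cap I=\emptyset$. In particular, $H\cup K\subseteq S$ and $|H|\le|S|/2$.*

*(iii) For each $Z$, at least $(|S|-(q+1)|Z|)/2$ edges of $F$ lie inside $S\setminus Z$.*

*Proof.* (i) Each $u\in H$ is reached by an alternating path from an unassigned vertex. If $u$ had fewer than $q$ preimages, this path would augment $p$. By minimality, $I=(V\setminus S)\cup p^{-1}(H)$, which gives the formula.

(ii) Put $Q=I\cap H$ and $I'=I\setminus Q$. A vertex of $I'$ has no neighbor in $I$, so $N_F(I')\subseteq H\setminus Q$. Thus $I'\subseteq(V\setminus S)\cup p^{-1}(H\setminus Q)$. The right side has size $|I|-q|Q|\le|I'|$, so the two sets are equal. Hence $I'$ satisfies the conditions defining $I$, and minimality gives $Q=\emptyset$.

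(iii) The map $p$ sends $K$ into $K$ and $I\cap S$ into $H$. Redefine it on $H$ by sending each $u$ to one of its own preimages. This gives a $q$-assignment $p':S\to S$. At most $(q+1)|Z|$ vertices $v$ have $v\in Z$ or $p'(v)\in Z$. Every other $v\in S$ supplies a surviving edge $vp'(v)$, and each edge is supplied at most twice. ∎

**Algorithm 2: CrownGreedy**

```
q ← ⌊(k − τ)/(τ + 2)⌋;  F ← ∅;  S ← ∅;  p ← the empty map
while |S| ≤ k − 2:
    compute I, H, K as in Lemma 3
    call an edge of E eligible if it meets I and misses H
    if no edge is eligible: break
    add to F an eligible edge e that maximizes κ(F ∪ {e})
    augment p : S → V to a maximum q-assignment of F
    if S has grown: F ← {vp(v) : v ∈ S}
return S in topological order
```

Since $k\ge2\tau+2$, we have $q\ge1$. At most two vertices can be assigned along one edge, so an iteration increases $|S|$ by at most $2$. The sets $S$ are therefore nested and feasible.

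If $S$ does not grow in an iteration, then $p$ is unchanged, no vertex leaves $I$ or $H$, and $H$ gains an endpoint of $e$. Hence there are $O(k^2)$ iterations, and between iterations
$$|F|\le|S|+|H|\le 3k/2\le3(k-\tau).\tag{4}$$

Put $\theta=\mathrm{OPT}/(q+(\Delta+4)(k-\tau))$. Consider the first state between iterations in which either $|S|\ge k-1$, or no eligible edge has $\kappa(F\cup\{e\})\ge\theta$. In this state $\kappa(F)\ge\theta$. Fix $Z$ with $|Z|\le\tau$. We show that $f(S\setminus Z)\ge q\theta$.

**Case 1: $|S|\ge k-1$.** By Lemma 3(iii), the number of surviving edges of $F$ is at least $(k-1-(q+1)\tau)/2\ge q-\frac12$. So at least $q$ survive, and they have value at least $q\theta$.

**Case 2: every eligible edge has $\kappa(F\cup\{e\})<\theta$.** The stars $\{u\}\cup p^{-1}(u)$, for $u\in H$, are disjoint subsets of $S\setminus K$. If one of them avoids $Z$, its $q$ edges suffice.

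Otherwise $Z'=H\cup(Z\cap K)$ has size at most $\tau$. Apply Lemma 1 to $Z'$. Each edge of $E[O]$ either lies inside $K\setminus Z\subseteq S\setminus Z$ or is eligible. By Lemma 2(ii) and (4),
$$\mathrm{OPT}\le f(S\setminus Z)+\theta(|F|+|E[O]|)\le f(S\setminus Z)+\theta(\Delta+4)(k-\tau).$$
Again $f(S\setminus Z)\ge q\theta$.

Finally, $q\ge(k-\tau)/(2(\tau+2))$, which gives the stated ratio. ∎

### D. Proof of Theorem 3

Assume $\varepsilon\le1$. Implied constants may depend on $d$ and $\varepsilon$. Put $k_1=2(d+1)(\tau+1)$. If $k\ge k_1$, Theorem 1 suffices. If $k<k_1$ and $\tau$ is bounded by a constant, exhaustive search takes polynomial time. So assume that $k<k_1$ and that $\tau$ is sufficiently large.

Run Algorithm 1 with budget $k_1$. It returns a set $W$ with
$$|W|\le k_1,\qquad g(W)\ge\mathrm{OPT}/(2d+4),\qquad \mu:=|E[W]|=O(\tau).$$
It remains to shrink $W$. Put
$$\eta=\frac{\varepsilon\tau}{16k_1}=\Omega(1),\qquad s=\left\lceil\sqrt{\tau/\ln\tau}\right\rceil,\qquad m=\frac{24s\ln(k_1+1)}{\eta^2}.$$
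The next lemma converts a damaging removal from the smaller set into a damaging removal from $W$.

**Lemma 4.** *Let $A\subseteq\Gamma\subseteq E[W]$, and let $K_0\subseteq W$ have size at most $\varepsilon\tau/8$. In randomized polynomial time we can find $S\subseteq W$ with $|S|\le(2+\varepsilon)\tau$ such that, with probability at least $1/2$, the following holds for all $Z\subseteq S$ with $|Z|\le\tau$.*

*If $S\setminus Z$ induces no edge of $A$ and at most $s$ edges of $\Gamma$, then there is $Z'$ with $|Z'|\le\tau$ for which $L=E[W\setminus Z']\setminus E[S\setminus Z]$ satisfies*
$$L\cap A=\emptyset,\qquad L\cap E[K_0]=\emptyset,\qquad |L\cap\Gamma|\le dm.$$

*Proof.* Let $r=\lfloor(2+\varepsilon/4)\tau\rfloor$. Insert the edges of $\Gamma$ one at a time, maintaining a maximum $1$-assignment. If its domain $S$ reaches size $r-1$ or $r$, stop and return $S$. By Lemma 3(iii), every removal of $\tau$ vertices leaves at least $(r-1-2\tau)/2>s$ edges of $\Gamma$, so the conclusion holds vacuously.

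Otherwise Lemma 3(i), applied on the vertex set $W$, gives a set $I_0$ with $|W|-|I_0|+|N_\Gamma(I_0)|<r$.

**Step 1: an expanding crown.** By submodular minimization, find $I\subseteq W\setminus K_0$ that maximizes $|I|-(1+\eta)|N_\Gamma(I)|$. Put $H=N_\Gamma(I)$.

Deleting $I\cap H$ from $I$ also deletes $I\cap H$ from its neighborhood. Optimality therefore gives $I\cap H=\emptyset$, and every edge of $\Gamma$ meeting $I$ joins $I$ to $H$.

For $U\subseteq H$, write $N(U)=N_\Gamma(U)\cap I$. Comparing $I$ with $I\setminus N(U)$ gives
$$|N(U)|\ge(1+\eta)|U|.\tag{5}$$
Comparing $I$ with $I_0\setminus K_0$ gives
$$|W|-|I|+|H|\le r+|K_0|+\eta|W|\le(2+\varepsilon/2)\tau.\tag{6}$$

**Step 2: the set $S$.** Take a maximum matching $M_1$ among the edges of $A$ between $H$ and $I$. By (5) and Hall's theorem, augmenting paths turn it into a matching $M\subseteq\Gamma$ of all of $H$ into $I$. Write $M(u)$ and $M_1(u)$ for the partners of $u$. The set $J=M(H)$ contains every vertex of $I$ matched by $M_1$.

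Let $R$ contain each vertex of $I\setminus J$ independently with probability $\eta$, and put
$$S=(W\setminus I)\cup J\cup R.$$
By Markov's inequality, $|R|>\varepsilon\tau/2$ has probability at most $1/8$. In that event, return $\emptyset$ instead. The size bound then follows from (6).

**Step 3: a good event.** Form a digraph on $H$ with an arc $u\to v$ whenever $M(v)\in N(\{u\})$. For disjoint $P,Q\subseteq H$, each of size at most $s$, let $U(P,Q)$ be the set reachable from $P$ after $Q$ is deleted. There are at most $(k_1+1)^{2s}$ such sets, and they do not depend on $R$.

Suppose $U=U(P,Q)$ has size at least $m$. By (5), $N(U)\setminus M(U)$ has at least $\eta m$ vertices. Each lies in $J\cup R$ independently with probability at least $\eta$. So fewer than $s$ of them do with probability at most $\exp(-\eta^2m/8)=(k_1+1)^{-3s}$. Hence, with probability at least $1/2$, the sample is not rejected and every $U=U(P,Q)$ satisfies
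$$|U|\ge m\ \Longrightarrow\ |N(U)\cap S|\ge|U|+s.\tag{7}$$
Assume this from now on.

**Step 4: converting a removal.** Let $Z$ be as in the lemma. We construct $Z'\supseteq Z\setminus I$ with $|Z'|\le|Z|$ and $|H\setminus Z'|\le m$, such that $Z'$ meets every edge of $A$ between $H$ and $I$.

This suffices. An edge inside $W\setminus I$ that avoids $Z'$ lies in $E[S\setminus Z]$, so every edge of $L$ meets $I$. Thus $L$ misses $E[K_0]$ and $A$, and each edge of $L\cap\Gamma$ joins $H\setminus Z'$ to $I$.

Put $U_0=H\setminus Z$ and $Y=Z\cap I$. If $|Y|\ge|U_0|$, take $Z'=(Z\setminus I)\cup H$. Now suppose $|Y|<|U_0|$. Each vertex of $(N(U_0)\cap S)\setminus Y$ lies on a different surviving edge of $\Gamma$, so
$$|(N(U_0)\cap S)\setminus Y|\le s.\tag{8}$$
Define
$$P=\{u\in U_0:M(u)\notin Y\},\qquad Q=\{v\in H\setminus U_0:M(v)\in N(U_0)\}.$$
By (8), $|P|\le s$. Also $|U_0|+|Q|=|N(U_0)\cap J|\le|Y|+s$, so $|Q|<s$.

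Let $U=U(P,Q)$. Every arc leaving $U_0$ enters $Q$, so $U\subseteq U_0$. For $v\in U_0\setminus U$, we have $M(v)\in Y$ because $v\notin P$, and $M(v)\notin N(U)$ because $v$ is not reachable. With (8), this gives
$$|N(U)\cap S|\le|Y|-|U_0\setminus U|+s<|U|+s.$$
By (7), $|U|<m$.

Obtain $Z_1$ from $Z$ by replacing $M(v)$ with $v$ for each $v\in U_0\setminus U$. Then $H\setminus Z_1=U$, and no vertex of $N(U)$ has been dropped. Since no edge of $A$ survives in $S\setminus Z$,
$$uv\in A,\ u\in U,\ v\in J\ \Longrightarrow\ v\in Z_1.\tag{9}$$

By König's theorem, the edges of $A$ between $H$ and $I$ have a vertex cover $C$ consisting of exactly one endpoint of each edge of $M_1$. For $u\in U\cap C$, the partner $M_1(u)$ lies in $Z_1$ by (9), and it is not in $C$. Obtain $Z'$ from $Z_1$ by replacing each such $M_1(u)$ with $u$.

Then $|Z'|=|Z|$, $Z'\supseteq Z\setminus I$ and $H\setminus Z'=U\setminus C$. Finally, let $uv\in A$ with $u\in U\setminus C$ and $v\in I$. Then $v\in C\cap I\subseteq J$, so $v\in Z_1$ by (9). The last replacement dropped no vertex of $C$, so $v\in Z'$. ∎

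We now choose $A$, $\Gamma$ and $K_0$ without knowing $g(W)$. Order $E[W]$ as $e_1,\dots,e_\mu$, where each $e_i$ is chosen to maximize $\kappa(\{e_1,\dots,e_i\})$. Give each edge two keys:
$$a_1(e_i)=\kappa(\{e_1,\dots,e_i\}),\qquad a_2(e_i)=h(\{e_i\})/s.$$
Sort all $2\mu$ keys in nonincreasing order. Cut the list into $O(1)$ consecutive blocks of at most $\lfloor\varepsilon\tau/16\rfloor$ keys, and choose one block uniformly at random. Define:

- $F$, the edges whose first key precedes the block;
- $A$, the edges whose second key precedes the block;
- $K_0$, the endpoints of the edges with a key in the block.

Return the set $S$ of Lemma 4 for $\Gamma=F\cup A$.

For the analysis, put $\theta=g(W)/(s+dms+\mu)$. For some block, all earlier keys are at least $\theta$ and all later keys are below $\theta$. With probability $\Omega(1)$, this block is chosen and Lemma 4 succeeds. We show that $g(S)\ge s\theta$ in that event.

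The edges with $a_1(e)\ge\theta$ form a prefix $F_\theta\supseteq F$ of the greedy order. We have $\kappa(F_\theta)\ge\theta$, and adding any other edge of $E[W]$ lowers $\kappa$ below $\theta$. By Lemma 2(ii),
$$h(E[W]\setminus F_\theta)\le\mu\theta.\tag{10}$$

Suppose $f(S\setminus Z)<s\theta$ for some $Z\subseteq S$ with $|Z|\le\tau$. Then no edge of $A$ survives, and fewer than $s$ edges of $F$ survive. Take $Z'$ and $L$ from Lemma 4.

No edge of $L$ has a key in the chosen block, since $L\cap E[K_0]=\emptyset$. As $L\cap A=\emptyset$, each edge of $L$ has value below $s\theta$. Likewise, each edge of $L\setminus\Gamma$ lies outside $F_\theta$. By (10),
$$g(W)\le f(W\setminus Z')\le f(S\setminus Z)+h(L\cap\Gamma)+h(L\setminus\Gamma)<(s+dms+\mu)\theta=g(W),$$
a contradiction. Therefore
$$g(S)\ge s\theta=\frac{g(W)}{1+dm+\mu/s}=\Omega\!\left(\frac{\mathrm{OPT}}{\sqrt{\tau\log\tau}}\right).\qquad∎$$

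### E. Proof of Theorem 4

Let $\tau$ be large and $j=\lceil\sqrt{\tau\ln\tau}\rceil$. The graph consists of $\tau+j$ disjoint gadgets with $t$ edges each.

- In (a), a gadget is an out-star with $t=d$ leaves. Put $\delta=\varepsilon/(d+1)$.
- In (b), a gadget is a directed $2$-cycle, so $t=2$. Put $\delta=1$.

Call a gadget *incomplete* for a sequence if one of its edges is not induced. Every feasible sequence has at least $\delta\tau$ incomplete gadgets. In (a) this is because it omits at least $\varepsilon\tau$ vertices, and in (b) every gadget is incomplete.

In each gadget, choose one *planted* edge uniformly at random. Mark each gadget with probability $\pi=2tj/(\delta\tau)$. All these choices are independent. Let $R$ be the set of nonplanted edges of marked gadgets. With $\beta=\lceil C\ln\tau\rceil$ for a large constant $C$, define
$$h_0(X)=\min\{|X|,j\},\qquad h(X)=\min\{|X|,\ j,\ \beta+|X\setminus R|\}.$$
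Both are rank functions of truncated partition matroids, so they are monotone and submodular. A sequence of length $2(\tau+j)\le k$ induces all planted edges, and at least $j$ of them survive any removal. Hence $\mathrm{OPT}=j$ for $h$.

**Queries reveal little.** Fix a query $X$ and a subset $X'\subseteq X$ of size $\min\{|X|,j\}$. If $h(X)\ne h_0(X)$, then $\beta+|X'\setminus R|<|X'|$, so $|X'\cap R|>\beta$. Thus more than $\beta/t$ of the at most $j$ gadgets meeting $X'$ are marked. The expected number marked is at most $\pi j=O(\log\tau)$. For large $C$, this event has probability at most $\tau^{-a-1}$.

Fix the algorithm's random bits, and let $\sigma_0$ be its output on $h_0$. By a union bound over the queries of that run, it also outputs $\sigma_0$ on $h$ with probability at least $1-1/\tau$.

**The output is vulnerable.** Call a gadget *weak* if it is marked and $\sigma_0$ does not induce its planted edge. Since $\sigma_0$ does not depend on $h$, the incomplete gadgets are weak independently, each with probability at least $\pi/t$. The expected number of weak gadgets is at least $2j$. So there are at least $j$ of them, except with probability $\exp(-j/4)$.

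The adversary spares $j$ weak gadgets and destroys each of the other $\tau$ gadgets with one removal. All surviving edges lie in $R$, so $g(\sigma_0)\le\beta$.

The expected ratio is therefore at most $\beta/j+1/\tau+\exp(-j/4)=O(\sqrt{\log\tau/\tau})$. Averaging over the random bits shows that this bound holds for some fixed $h$. ∎

### F. Proof of Theorem 5

Independent Set is NP-hard in graphs of maximum degree $3$ (Garey, Johnson and Stockmeyer 1976). Subdividing an edge twice raises the independence number $\alpha$ by exactly one (Poljak 1974). So it is NP-hard to decide whether $\alpha(B_0)\ge t$, where $B_0$ is obtained from such a graph by subdividing every edge twice. Attach pendant edges until every vertex of $B_0$ has degree $3$, and call the result $B$. Write $\nu(R)$ for the matching number of $R\subseteq E(B)$.

**Claim.** *We have $|R|\le3\nu(R)$, and equality implies $\alpha(B_0)\ge\nu(R)$.*

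We first show that any $2i+1\ge3$ vertices of $B$ span fewer than $3i$ edges. For $i=1$, this holds because $B$ has no triangle. For $i\ge2$, charge each edge to its endpoints as follows:

- a pendant edge goes entirely to its leaf;
- an edge between two subdivision vertices is split equally;
- any other edge gives $3/8$ to its original endpoint and $5/8$ to its subdivision endpoint.

Each vertex receives at most $9/8$, and $\frac98(2i+1)<3i$.

Edmonds' (1965) odd-set cover theorem gives a vertex set $C$ and sets of odd sizes $2i_1+1,2i_2+1,\ldots\ge3$ with two properties. Every edge of $R$ meets $C$ or lies inside one of the odd sets, and $|C|+\sum_b i_b=\nu(R)$. Hence $|R|\le3\nu(R)$. At equality there are no odd sets, and the vertices of $C$ cover three edges each, with no edge covered twice. They are then independent vertices of $B_0$. This proves the claim.

**The instance.** Fix an integer $\lambda\ge1$ such that $\ell=3(2\lambda+1)$ satisfies $2\ell/(\ell+1)>c$. Let $\Lambda$ be the line graph of $B$, which has maximum degree at most $4$. Subdivide each edge of $\Lambda$ exactly $2\lambda$ times, and orient the result acyclically. Add $b$ isolated vertices with loops. Put
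$$k=\ell t+b,\qquad \tau=\tfrac{\ell+1}{2}t+b-1.$$
The quantity $k-c\tau$ is positive at $b=0$, and each increment of $b$ lowers it by $c-1\in(0,1)$. So some $b=O(t)$ gives $k=\lfloor c\tau\rfloor$. With $h(X)=|X|$, we have $g(S)>0$ exactly when the subgraph induced by $S$ has vertex cover number at least $\tau+1$.

If $\alpha(B_0)\ge t$, then $\Lambda$ has $t$ vertex-disjoint triangles. Their subdivisions are $t$ disjoint cycles of odd length $\ell$. Together with the $b$ looped vertices, they show that $\mathrm{OPT}>0$.

**Solutions of positive value.** For a set $S_1$ of vertices without loops, let $R$ be the set of vertices of $\Lambda$ in $S_1$, and put $x(S_1)=|S_1|-2\alpha(G[S_1])$. The vertex cover number of $G[S_1]$ is $(|S_1|+x(S_1))/2$.

Deleting an isolated vertex raises $x$. Deleting a vertex of degree one together with its neighbor preserves $x$. Repeating these steps leaves a set $S'$ in which every vertex has degree at least $2$. This set induces the subdivision of a subgraph $\Lambda'$ of $\Lambda$, whose vertex set we call $R'$. All degrees in $\Lambda'$ are at least $2$, so $|S'|\ge(2\lambda+1)|R'|$. Double subdivision preserves $x$, and $\alpha(\Lambda')\ge\nu(R')$. By the claim,
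$$x(S_1)\le x(S')\le|R'|-2\nu(R')\le|R'|/3\le|S'|/\ell\le|S_1|/\ell.\tag{11}$$

Now let a feasible $S$ consist of $S_1$ and $b'\le b$ looped vertices. Since $|S_1|+b'\le\ell t+b$, its vertex cover number is at most
$$\tfrac{\ell+1}{2\ell}|S_1|+b'\le\tfrac{\ell+1}{2}t+b=\tau+1.$$
If $g(S)>0$, then $b'=b$, $|S_1|=\ell t$, and (11) is tight throughout. In particular, $R=R'$, $|R|=3t$ and $\nu(R)=t$.

The last two conditions can be tested in polynomial time, and by the claim they imply $\alpha(B_0)\ge t$. Testing them on the output of the supposed algorithm would decide Independent Set. ∎

### G. Proof of Theorem 6

If $k<2\tau+2$, use exhaustive search. Otherwise give the vertices independent uniform labels in $[0,1]$. Retain the loops and the edges that go from a smaller label to a larger one. Run Algorithm 2 on this acyclic graph, and order its output by label. By Theorem 2, it suffices to show that with probability $\Omega_\tau(1)$ the retained graph has optimum $\Omega_\tau(\mathrm{OPT})$.

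Scale $h$ so that $\mathrm{OPT}=1$, and let $\sigma^*$ be optimal. Put $n_0=2^{\tau+1}$ and $\gamma=1/(128n_0)$.

**A bounded search tree.** For $|P|\le\tau$, the edges of $E(\sigma^*)$ that miss $P$ have value at least $1$. Choose an inclusion-maximal vertex set $C_P$ such that those of these edges that contain all of $C_P$ form a set $X_P$ of value at least $w_P:=\gamma^{|C_P|}$. Then $|C_P|\le2$ and $C_P\cap P=\emptyset$. By maximality,
$$h(\{e\in X_P:v\in e\})<\gamma w_P\qquad\text{for all }v\notin C_P.\tag{12}$$

Build a tree with root $\emptyset$, in which a node $P$ with $|P|<\tau$ has the children $P\cup\{v\}$ for $v\in C_P$. It has fewer than $n_0$ nodes. For every $Z$ with $|Z|\le\tau$, some node has $C_P\cap Z=\emptyset$. Indeed, we may descend along vertices of $C_P\cap Z$ while they exist, and at depth $\tau$ we would have $P=Z$.

Let $C$ be the union of the sets $C_P$ over the tree, so $|C|\le2n_0$. Let $X'_P$ consist of the edges of $X_P$ that miss $C\setminus C_P$. By (12), $h(X'_P)\ge w_P/2$.

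**The random order.** With probability at least $2^{-2n_0}/(2n_0)!$, the labels of $C$ lie in $[1/4,3/4]$ and follow the order of $\sigma^*$. Fix such labels. Each edge of $X'_P$ is now retained with probability at least $1/4$. Let $\xi$ be the value of the retained part of $X'_P$.

For any edge set $X$, the marginal values in a fixed order give weights $y\ge0$ with $y(X)=h(X)$ and $y(Y)\le h(Y)$ for all $Y\subseteq X$. Applying this to $X'_P$ gives $\mathbb E\xi\ge w_P/8$.

For $v\notin C$, let $\xi_v$ be the value of the retained part after the edges at $v$ are discarded. It does not depend on the label of $v$. By (12), $0\le\xi-\xi_v\le\gamma w_P$. Applying the weights to the retained part gives $\sum_v(\xi-\xi_v)\le2\xi$, because each edge has at most two endpoints. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1) yields
$$\operatorname{Var}\xi\le\sum_{v\notin C}\mathbb E(\xi-\xi_v)^2\le2\gamma w_P\,\mathbb E\xi.$$
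By Chebyshev's inequality, $\Pr[\xi<w_P/16]\le64\gamma$. So, with conditional probability at least $1/2$, we have $\xi\ge w_P/16$ at every node.

In that event, take any $Z$ with $|Z|\le\tau$ and a node with $C_P\cap Z=\emptyset$. By (12), the retained edges of $X'_P$ that miss $Z$ have value at least $w_P(1/16-\tau\gamma)\ge\gamma^2/32$. The vertex set of $\sigma^*$ therefore has robust value at least $\gamma^2/32$ in the retained graph. ∎
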